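# Optimal sensor placement for positive state estimation of diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a positive observer can reconstruct the state of a boundary control diffusion system from finitely many point sensors. For a rod of length $L$ and diffusivity $D$, with one sensor at the insulated end and $q$ further sensors, the supremum of the achievable decay rates is exactly
$$\frac{\pi^2D}{L^2}\Big(\frac{2\cdot4^q+1}{3}\Big)^2,$$
and optimal locations are given in closed form. Positive Luenberger observers only reach rates of order $q^2$. For every one-dimensional convection-diffusion-reaction system with smooth coefficients, Robin conditions and an input at one end, the optimal rate with $p$ sensors is $16^{p+o(p)}$. For the Neumann heat equation on a bounded domain with real-analytic boundary and finitely many nonnegative boundary actuators, $O(\kappa+\log\alpha)$ random sensors give every rate below $\alpha$, where $\kappa$ is the largest eigenvalue multiplicity below $\alpha$. On the disc, the order $\log\alpha$ is necessary and sufficient. The observers have infinite memory, and the constants in their decay estimates are not controlled.

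## 1. Introduction

When the state of a system is a temperature or a concentration, an observer should turn nonnegative data into nonnegative estimates. A linear observer with this property also preserves order, so that bounds on the measurements give bounds on the estimate. Positivity, however, restricts the speed of convergence. A designer therefore needs to know how many sensors a prescribed speed requires, and where to put them.

For finite-dimensional systems, positive Luenberger observers are studied in [15], [1] and [19]. Back and Astolfi [4] showed that coordinate changes and positive realizations enlarge the class of systems that admit a positive observer. Infinite-dimensional systems are treated in [6]. Sensor placement for parabolic equations has been studied under other criteria, without a positivity constraint; see e.g. [24].

The closest work is that of Piengeon and Winkin [20]. For a rod that is actuated at one end and measured at the other, they optimize a positive observer with a boundary gain and prove that its decay rate stays below $\pi^2D/(4L^2)$. They propose convection-diffusion-reaction systems as the next case to study.

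The objective here is to optimize over all positive observers and all locations of point sensors. The number of sensors needed turns out to be only logarithmic in the rate, apart from the effect of eigenvalue multiplicities.

The main contributions are the following. First, the placement problem is solved exactly for the system of [20] with any number of additional sensors (Theorem 6). Two additional sensors raise the limit found in [20] by a factor $484$, and no nonlinear or time-varying order-preserving estimator does better. Second, the asymptotic gain of a factor $16$ per sensor is shown to hold for all smooth one-dimensional systems with Robin conditions and an input at one end (Theorem 8). Third, for the Neumann heat equation on analytic domains of dimension at least two, $O(\kappa+\log\alpha)$ sensors suffice (Theorem 10). In that setting no positive Luenberger observer with finitely many point sensors converges exponentially (Proposition 1).

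These results rest on a formula for the best rate with given sensors (Theorem 3). Without inputs, its sign condition is dual to Brammer's condition for controllability with positive controls [8]; see also [3]. To handle boundary inputs, we combine the parametrization of observers in [13] with a slow deformation in the spirit of [11] and [21]. The placement results use packings from the theory of Shannon capacity [5], [22] and the method of Donnelly and Fefferman [12].

Section 2 describes the systems and the observers. Section 3 deals with given sensors, Section 4 with dimension one and Section 5 with higher dimensions. Section 6 concludes, and one technical argument is deferred to the Appendix.

The following notations are used. The space $X=C(\overline\Omega)$ carries the supremum norm $\|\cdot\|$. Inequalities are pointwise and entrywise, and $|v|=\sum_j|v_j|$. Convolution on $[0,\infty)$ is denoted by $*$ and the Laplace transform by a hat. The distance from $t$ to $\mathbb Z$ is $\|t\|_{\mathbb T}$. The positive constants $C$ and $c$ may change from line to line.

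## 2. Model description

### 2.1 Diffusion systems

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Consider
$$\partial_tx=\mathcal Lx\ \text{ in }\Omega,\qquad \mathcal Bx=g\cdot u(t)\ \text{ on }\partial\Omega,\qquad y(t)=Px(t),\tag{1}$$
where $\mathcal Lx=\operatorname{div}(a\nabla x)+a_1\cdot\nabla x+a_0x$ is uniformly elliptic and $\mathcal Bx=n\cdot a\nabla x+hx$, with $n$ the outer normal. All coefficients are real and smooth. The actuator profiles $g_1,\dots,g_m$ are smooth, nonnegative and nonzero, and $m=0$ is allowed. The sensors form a nonempty set $Z=\{z_1,\dots,z_p\}\subset\overline\Omega$, and $Px=(x(z_i))_{i=1}^p$. The pure diffusion system of [20] is
$$\partial_tx=D\,\partial_z^2x,\qquad \partial_zx(0,t)+u(t)=0,\qquad \partial_zx(L,t)=0.\tag{2}$$

We use the following standard facts; see [17], [2]. The operator $A=\mathcal L$ with the condition $\mathcal Bx=0$ generates a positive compact $C_0$-semigroup $T$ on $X$. There are $s_0\in\mathbb R$, $\gamma>0$, a function $\varphi>0$ on $\overline\Omega$ and a strictly positive functional $\psi$ such that $A\varphi=s_0\varphi$, $\psi T(t)=e^{s_0t}\psi$, $\psi\varphi=1$ and
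$$\|T(t)-e^{s_0t}\varphi\psi\|\le Ce^{(s_0-\gamma)t}.\tag{3}$$
The solution of (1) is $x=Tx_0+B*u$. The entry $B_j(t)$ of the row $B(t)$ is the integral of the heat kernel against $g_j$ over $\partial\Omega$. Thus $B\ge0$, $B(t+\tau)=T(\tau)B(t)$ and $\|B(t)\|\le Ct^{-1/2}$ for $t\le1$. Moreover, $\psi B(t)=e^{s_0t}b_0$ for a row $b_0>0$.

### 2.2 Positive observers

A *positive observer* is a filter
$$\tilde x=K*y+M*u,\tag{4}$$
whose kernel $W=(K,M)$ is a row of $p+m$ nonnegative, locally integrable, $X$-valued functions. It has *margin* $\alpha$ if $\int_0^\infty e^{\alpha t}\|W(t)\|\,dt<\infty$ and
$$\|\tilde x(t)-x(t)\|\le Ce^{-\alpha t}\|x_0\|$$
for all $t\geq0$, all $x_0\in X$ and all locally bounded $u$. The observer of [20], started at zero, is of this form.

Every filter (4) has the positive state-space realization
$$\partial_t\xi+\partial_\theta\xi=0,\qquad \xi(0,t)=(y(t),u(t)),\qquad \tilde x(t)=\int_0^\infty W(\theta)\xi(\theta,t)\,d\theta.$$
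If $\alpha\ge0$, a bounded initial state $\xi(\cdot,0)\ge0$ only adds a nonnegative term $O(e^{-\alpha t})$ to the estimate.

Let $\alpha(Z)$ be the supremum of the margins of all positive observers with sensor set $Z$. The placement problem is to maximize $\alpha(Z)$ for a given number of sensors.

The upper bounds apply to a wider class. An *order-preserving estimator* is any family of order-preserving maps $(y,u)|_{[0,t]}\mapsto\tilde x(t)\in X$, $t\ge0$. It has *rate* $\alpha$ if $\|\tilde x(t)-x(t)\|=O(e^{-\alpha t})$ along each trajectory with $x_0\ge0$ and $u\ge0$.

## 3. Positive state observers with given sensors

We begin with the Luenberger structure. In such an observer, one semigroup governs both the observer and its error. Its generator agrees with $A$ on functions that vanish near the sensors, whether the output is injected in the domain or at the boundary.

**Proposition 1.** *Let $A_1$ generate a positive $C_0$-semigroup on $X$ or $\mathrm L^2(\Omega)$ with growth bound $-\alpha_1<0$. Assume that $A_1f=D\Delta f$ for all smooth $f$ that vanish near $Z$ and satisfy $\partial_nf=0$. Then $d=1$. If $\Omega=(0,L)$ and $Z$ consists of $L$ and $q$ further points, then $\alpha_1\le(2q+1)^2\pi^2D/(4L^2)$.*

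**Proof.** Let $0<\beta<\alpha_1$. The functional $f\mapsto\int_\Omega(-\beta-A_1)^{-1}f$ is a nonnegative measure $w$. Away from $Z$, it is a weak, hence smooth, solution of $-D\Delta w=\beta w+1$, $\partial_nw=0$. Multiplying by $f^2/(w+1/\beta)$ and integrating by parts gives
$$\beta\int f^2\le D\int|\nabla f|^2$$
for all smooth $f$ vanishing near $Z$. If $d\ge2$, these functions are dense in $\mathrm H^1(\Omega)$, and $f=1$ gives a contradiction.

On the rod, let $\ell_0,\dots,\ell_q$ be the lengths of the gaps cut out by $Z$, starting from $z=0$. The inequality gives $\beta\le\pi^2D/\ell^2$, where $\ell=\max(2\ell_0,\ell_1,\dots,\ell_q)\ge2L/(2q+1)$. ∎

General observers are limited by different objects. An *admissible mode* is a triple $(s,x,v)$, with $x$ real and nonzero, such that
$$s<s_0,\qquad v\in\mathbb R^m_+,\qquad \mathcal Lx=sx,\qquad \mathcal Bx=g\cdot v.$$
It gives the trajectory $e^{st}x$ with the nonnegative input $e^{st}v$.

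**Lemma 2.** *For each $\alpha$ there is $c>0$ with the following property. Every admissible mode with $s\ge-\alpha$ satisfies $x\le-c(\|x\|+|v|)$ on the intersection of $\overline\Omega$ with some ball of radius $c$ centred in $\overline\Omega$.*

**Proof.** Normalize $\|x\|=1$. Applying $\psi$ to the trajectory $e^{st}x$ gives $(s-s_0)\psi x=b_0v$. Hence $\psi x\le0$ and $|v|\le C$. By elliptic estimates, these functions $x$ are bounded in $C^1(\overline\Omega)$. Every element of their compact closure in $X$ has norm one and satisfies $\psi x\le0$, so it takes a negative value. The minima are therefore bounded away from zero, and the gradient bound concludes the proof. ∎

Let $\Sigma(Z)$ be the set of all $s\in\mathbb C$ for which there is either an admissible mode $(s,x,v)$ with $Px\ge0$, or a complex eigenfunction $Ax=sx$ with $Px=0$.

**Theorem 3.** *For system (1),*
$$\alpha(Z)=\inf\{-\operatorname{Re}s: s\in\Sigma(Z)\}.\tag{5}$$
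*No order-preserving estimator has a rate larger than $\alpha(Z)$.*

**Proof.** Multiplying all signals by $e^{-s_0t}$, we may assume that $s_0=0$. Denote the infimum in (5) by $\alpha_*$.

*Step 1: upper bound.* Consider an order-preserving estimator with rate $\alpha$, and an admissible mode with $Px\ge0$. For large $C$, the trajectories $C\varphi$ and $C\varphi+e^{st}x$ are nonnegative. Their data are ordered, so their estimates are ordered too. Hence $e^{st}x\ge-O(e^{-\alpha t})$. Since $x$ takes a negative value, $\alpha\le-s$.

If $x$ is an eigenfunction with $Px=0$, then $\operatorname{Re}s<0$. The trajectories $C\varphi$ and $C\varphi+\operatorname{Re}(e^{st}x)$ have the same data, so $\alpha\le-\operatorname{Re}s$. Thus $\alpha\le\alpha_*$.

The kernel $(0,B)$ has every negative margin. It remains to fix $0<\alpha<\alpha_*$ and to build a positive observer having every margin below $\alpha$. We may assume that $\gamma\le\alpha$ in (3).

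*Step 2: a family of observers.* The spectral subspace of $A$ for $\operatorname{Re}s\ge-\alpha$ is finite-dimensional, and it is observable by the Hautus test. Pole placement on this subspace gives $G:\mathbb R^p\to X$ such that $A-GP$ generates a semigroup $T_G$ with growth bound less than $-\alpha$. Set
$$B_G=B-T_GG*PB,\qquad E=(T_GG,\,B_G),\qquad H(dt)=PE(t)\,dt-(I,0)\,\delta_0(dt).$$
We have $B_G(t)=T_G(t-1)B_G(1)$ for $t\ge1$. Hence $e^{\alpha t}\|E(t)\|$ is integrable, and it is bounded for $t\ge1$.

The ordinary Luenberger estimate is $E*(y,u)=x-T_Gx_0$, and its residual is $H*(y,u)=-PT_Gx_0$. Consequently, for every row $Q(t)\in X^p$ with $\|Q(t)\|\le Ce^{-\alpha t}$, the kernel
$$W=E+Q*H\tag{6}$$
satisfies both estimates required for every margin below $\alpha$. We have to choose $Q$ so that $W\ge0$.

For $s\ge-\alpha$, the function $x=\hat E(s)(y,v)$ solves
$$(s-\mathcal L+GP)x=Gy,\qquad \mathcal Bx=g\cdot v,$$
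and $\hat H(s)(y,v)=Px-y$. Let $0<\beta\le\alpha$. A nonzero vector $(y,v)\ge0$ in the kernel of $\hat H(-\beta)$ would give an admissible mode with $Px=y\ge0$, which is excluded. By Gordan's theorem of the alternative, there is thus a row $w\in\mathbb R^p$ with
$$w\hat H(-\beta)>0.\tag{7}$$

*Step 3: a slow positive observer.* Let $k_0=(1,\dots,1)/\sum_i\varphi(z_i)$, so that $k_0P\varphi=1$. For $t_0\ge1$ and $0<\beta_0<\gamma/2$, set
$$K_1(t)=\beta_0e^{-\beta_0(t-t_0)}\mathbb 1_{t\ge t_0}\,\varphi k_0,\qquad M_1=B-K_1*PB,$$
$$Q_1=TG-K_1*PTG-K_1.$$
Then $(K_1,M_1)=E+Q_1*H$. Indeed, for large $s$ and $\Gamma=I+P\hat TG$,
$$\hat H=\Gamma^{-1}(-I,\,P\hat B),\qquad \hat E=(0,\hat B)-\hat TG\hat H,\qquad \hat Q_1=\hat TG-\hat K_1\Gamma.$$

For $t\le t_0$, we have $M_1=B\ge0$. By (3), the difference $B(t)-\varphi b_0$ is $O(e^{-\gamma t})$ for $t\ge1$, and it is integrable near zero. Inserting this into $M_1$ gives, uniformly in $\tau\ge0$,
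$$M_1(t_0+\tau)=e^{-\beta_0\tau}\big[\varphi b_0+O(\beta_0)+O(e^{-\gamma t_0})\big].$$
Fix $\beta_0$ small and $t_0$ large. Then $(K_1,M_1)\ge0$, and all entries of $e^{\beta_0t}(K_1,M_1)(t)$ exceed a positive constant for $t\ge t_0$.

The same computation, with $TG$ in place of $B$, gives a row $w_0\in\mathbb R^p$ such that
$$Q_1(t)=e^{-\beta_0t}\varphi w_0+R(t),\qquad \|R(t)\|\le Ce^{-\gamma t}.$$
Therefore $e^{\beta_0t}(K_1,M_1)(t)\to\varphi w_0\hat H(-\beta_0)$ as $t\to\infty$, and $w_0$ satisfies (7) at $\beta_0$.

*Step 4: acceleration.* Condition (7) is open in $\beta$ and convex in $w$. A partition of unity thus gives a continuous solution $w(\beta)$ on $[\beta_0,\alpha]$ with $w(\beta_0)=w_0$. For $0<\varepsilon<1$, set $t_1=1/\varepsilon$ and
$$\beta(t)=\min\{\alpha,\ \beta_0+\varepsilon(t-t_1)_+\},\qquad \rho(t)=\exp\Big(-\int_0^t\beta\Big),$$
$$Q(t)=\rho(t)\,\varphi\,w(\beta(t))+R(t)\mathbb 1_{t\le t_1}.$$
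Then $Q(t)=O(e^{-\alpha t})$. On $[0,t_1]$ we have $Q=Q_1$, so $W=(K_1,M_1)\ge0$ there. For $t>t_1$, (6) gives
$$\frac{W(t)}{\rho(t)}=\varphi\int_{[0,t]}\frac{\rho(t-\tau)}{\rho(t)}\,w(\beta(t-\tau))\,H(d\tau)+\frac{E(t)+\int_0^{t_1}R(\tau)PE(t-\tau)\,d\tau}{\rho(t)}.\tag{8}$$

For $\tau\le t_1$, we have $e^{-\gamma\tau}\le e^{-\gamma t_1}e^{-\alpha(t-t_1)}e^{\alpha(t-\tau)}$. Also $\rho(t)\ge e^{-\beta_0t_1}e^{-\alpha(t-t_1)}$. The last term of (8) is therefore $O(e^{-(\gamma-\beta_0)t_1})$.

In the first term, $|\beta(t-\tau)-\beta(t)|\le\varepsilon\tau$ and
$$e^{\beta(t)\tau-\varepsilon\tau^2}\le\frac{\rho(t-\tau)}{\rho(t)}\le e^{\beta(t)\tau}\le e^{\alpha\tau}.$$
By dominated convergence, $W(t)/\rho(t)-\varphi\,w(\beta(t))\hat H(-\beta(t))$ tends to zero as $\varepsilon\to0$, uniformly in $t>t_1$. The entries of $\varphi\,w(\beta)\hat H(-\beta)$ have a positive lower bound on $[\beta_0,\alpha]$. Hence $W\ge0$ for small $\varepsilon$. ∎

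**Remark 4.** The peaking phenomenon, which motivates the cost in [20], does not affect these observers. Suppose that constants are equilibria, as in (2), and that the margin is positive. Taking $x_0=1$ shows that $\sum_i\int_0^\infty K_i=1$. Hence $\|\tilde x(t)-x(t)\|\le\|x_0\|$ for all $x_0\ge0$ and all $t$. Measurement errors bounded by $\delta$ change the estimate by at most $\delta$. However, the fast decay may only begin after a long transient.

## 4. Optimal sensor placement in dimension one

### 4.1 The pure diffusion system

For system (2), formula (5) turns the placement problem into a problem of simultaneous approximation. Let
$$N_q=\frac{2\cdot4^q+1}{3},\qquad\text{so that}\quad N_0=1,\quad N_q=4N_{q-1}-1.$$

Part α) of the next lemma uses the classical slicing argument for packings [5]. For integer $\nu$, part β) corresponds to a construction of Polak and Schrijver [22, Chapter 9]. The boundary input requires the extension to intervals of real $\nu$.

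**Lemma 5.** *α) For all $\theta_1,\dots,\theta_q\in\mathbb R$, there is an integer $1\le j\le N_q$ with $\|j\theta_i\|_{\mathbb T}\le1/4$ for all $i$.*

*β) If $0<\nu<N_q$ and $\sin\pi\nu\le0$, then $\|4^l\nu/N_q\|_{\mathbb T}>1/4$ for some integer $0\le l<q$.*

**Proof.** α) Call a family in $(\mathbb R/\mathbb Z)^q$ separated if any two of its members are at distance more than $1/4$ in some coordinate. We show by induction that such a family has at most $N_q$ members. This is clear for $q=0$.

Cover the last circle by four closed arcs of length $1/4$, with one endpoint at the last coordinate of some member. The members above any one arc are separated in the first $q-1$ coordinates, and the chosen member is counted twice. The family thus has at most $4N_{q-1}-1=N_q$ members.

Consequently the points $j\theta$, $0\le j\le N_q$, are not separated. The difference of two suitable indices is the required integer.

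β) We first claim that for every multiple $n$ of $3$ with $0<n<4^q$, there is $l<q$ such that
$$n\bmod 4^{l+1}\in[4^l+2,\ 3\cdot4^l].\tag{9}$$
We use induction on $q$, the case $q=0$ being empty. Note that $4^{q-1}\equiv1\pmod3$, so only three cases occur.

- If $n<4^{q-1}$, the induction hypothesis applies.
- If $4^{q-1}+2\le n\le3\cdot4^{q-1}$, take $l=q-1$.
- If $n>3\cdot4^{q-1}$, apply the hypothesis to $n-3\cdot4^{q-1}$, which is congruent to $n$ modulo $4^{q-1}$.

Since $N_q$ is odd, $\nu\in[2k-1,2k]$ for some integer $k$ with $1\le k\le(4^q-1)/3$. Apply (9) to $n=3k$. The number
$$t=3\nu-\frac{\nu}{N_q}=\frac{2\cdot4^q\,\nu}{N_q}$$
lies in $(2n-4,2n)$. Hence $t\bmod 8\cdot4^l$ lies in $(2\cdot4^l,6\cdot4^l)$. Dividing by $8\cdot4^l$ gives $\|4^{q-1-l}\nu/N_q\|_{\mathbb T}>1/4$. ∎

**Theorem 6.** *Consider system (2), with or without its input. Over all sets $Z$ consisting of the point $L$ and $q\ge0$ further points,*
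$$\max_Z\alpha(Z)=\frac{\pi^2D}{L^2}\Big(\frac{2\cdot4^q+1}{3}\Big)^2.\tag{10}$$
*The maximum is reached when the further sensors are located at*
$$z=L\Big(1-\frac{2\cdot4^l}{N_q}\Big),\qquad l=0,\dots,q-1.\tag{11}$$
*No order-preserving estimator using such a set $Z$ has a larger rate.*

**Proof.** Here $s_0=0$. Put $\zeta=1-z/L$ and $s=-\pi^2D\nu^2/L^2$ with $\nu>0$. The solutions of $Dx''=sx$, $x'(L)=0$ are the multiples of $\cos\pi\nu\zeta$. The input that corresponds to this cosine is $v=-(\pi\nu/L)\sin\pi\nu$.

Because of the sensor at $\zeta=0$, no eigenfunction vanishes on $Z$, and only positive multiples of the cosine can satisfy $Px\ge0$. Let $\zeta_1,\dots,\zeta_q$ be the other sensors. Theorem 3 gives $\alpha(Z)=\pi^2D\nu_*^2/L^2$, where
$$\nu_*=\inf\{\nu>0:\ \sin\pi\nu\le0,\ \ \|\nu\zeta_i/2\|_{\mathbb T}\le1/4\text{ for all }i\}.$$
Without input, the first condition becomes $\sin\pi\nu=0$. In both cases, Lemma 5α gives $\nu_*\le N_q$, and Lemma 5β gives equality for the locations (11). ∎

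The following table compares Proposition 1 with (10), in units of $\pi^2D/L^2$.

| $q$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Bound for positive Luenberger observers | 1/4 | 9/4 | 25/4 | 49/4 | 81/4 |
| Optimal value (10) | 1 | 9 | 121 | 1849 | 29241 |

**Remark 7.** α) Adding a constant reaction term $a_0x$ to (2) lowers all margins by $a_0$. The resulting system admits an exponentially convergent positive observer, with $q$ suitably placed additional sensors, if and only if $a_0<\pi^2DN_q^2/L^2$.

β) The value for $q=0$ can be checked directly. Let $w$ solve (2) with $w(\cdot,0)=0$, and put $\tilde x=y+w-w(L,\cdot)$. If $u\ge0$, the maximum principle gives $\partial_zw\le0$, so this linear estimator preserves order. Its error $(Tx_0)(L)-Tx_0$ decays at the rate $\pi^2D/L^2$.

### 4.2 Convection-diffusion-reaction systems

The locations (11) leave little room for perturbations of the cosine. Repeating a fixed block of sensors at several scales gives a robust design with asymptotically the same efficiency.

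**Theorem 8.** *Consider any system (1) on $\Omega=(0,L)$, with either no input or one input acting at $z=0$ only. Let $\alpha_p$ be the supremum of $\alpha(Z)$ over all sets of $p$ sensors. Then*
$$\alpha_p=16^{\,p+o(p)}\qquad\text{as }p\to\infty.$$

**Proof.** Let $\ell=\int_0^La^{-1/2}$, $\zeta=\ell^{-1}\int_z^La^{-1/2}$ and $s=-\pi^2\nu^2/\ell^2$. We use the Liouville transformation and the classical asymptotics [18, Chapter 1]. Up to a fixed positive weight, the solutions of $\mathcal Lx=sx$ that satisfy the homogeneous condition at $z=L$ are the multiples of a function $f_\nu$ with
$$f_\nu(0)=1,\qquad f_\nu(\zeta)=\cos\pi\nu\zeta+O(1/\nu)\quad\text{uniformly in }\zeta.\tag{12}$$
The eigenvalues correspond to $\nu=j+O(1/j)$ for large integers $j$.

*Upper bound.* Fix $0<\delta<1/4$. By (12), there is $j_0\geq1$ such that, for $j\ge j_0$, the $j$-th eigenfunction is positive wherever $\|j\zeta/2\|_{\mathbb T}\le1/4-\delta$.

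Given $p$ sensors, let $J=\lceil(1/4-\delta)^{-p}\rceil$. In $(\mathbb R/\mathbb Z)^p$, the cubes of side $1/4-\delta$ centred at $(nj_0\zeta_i/2)_i$, $0\le n\le J$, have total volume larger than one. Two of them overlap. Hence some eigenfunction with index $j_0\le j\le Jj_0$ is positive on $Z$. Theorem 3 gives $\alpha_p\le C_\delta(1/4-\delta)^{-2p}$, and $\delta$ is arbitrary.

*Lower bound.* Fix $r\ge1$, $N=N_r$ and $\delta=1/(9N)$. For an integer $b\ge1$, place sensors at
$$\zeta=\frac iN\quad(0\le i\le N),\qquad \zeta=\frac{4^l}{N^{k+2}}\quad(0\le l<r,\ 0\le k<b).\tag{13}$$
Suppose that $\|\nu\zeta/2\|_{\mathbb T}\le1/4+\delta$ at all these points. Write $\nu/(2N)=j+t$ with $j\in\mathbb Z$ and $|t|\le1/2$.

The first group gives $\|it\|_{\mathbb T}<1/3$ for $i=1,\dots,N$. In particular $|t|<1/3$, so the numbers $i|t|$ cannot jump over $[1/3,2/3]$. Hence $|t|<1/(3N)$.

Suppose that $N$ does not divide $j$. Lemma 5β, applied to $j\bmod N$, gives $l<r$ with $\|4^lj/N\|_{\mathbb T}>1/4$. This distance is a multiple of $1/N$, so it is at least $1/4+1/(4N)$. Since $4^l/N<3/8$,
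$$\|4^l(j+t)/N\|_{\mathbb T}\ge\frac14+\frac1{8N}>\frac14+\delta.$$
This contradicts the assumption for $k=0$. So $N$ divides $j$, and the argument can be repeated with $(j/N,t/N)$ and $k=1$. By induction, $N^b$ divides $j$. Thus $\nu$ is within $2/3$ of a multiple of $2N^{b+1}$.

It follows that, for $1\le\nu\le N^{b+1}$, some sensor satisfies $\cos\pi\nu\zeta<-\sin2\pi\delta$. By (12), there is $\nu_1$, independent of $b$, such that $f_\nu$ takes both signs on the set (13) whenever $\nu_1\le\nu\le N^{b+1}$.

By Lemma 2, a finite set of further sensors, also independent of $b$, detects a negative value of every admissible mode with $s\ge-\pi^2\nu_1^2/\ell^2$. No eigenfunction vanishes at $\zeta=0$. Theorem 3 therefore gives $\alpha(Z)\ge\pi^2N^{2b+2}/\ell^2$ with at most $rb+C_r$ sensors.

As $\alpha_p$ is nondecreasing, $\liminf_p\alpha_p^{1/p}\ge N_r^{2/r}$. The right-hand side tends to $16$ as $r\to\infty$. ∎

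## 5. Sensor placement in higher dimensions

This section makes the following **Standing Assumption:** $d\ge2$, $\partial\Omega$ is real-analytic, $\mathcal L=\Delta$ and $\mathcal B=\partial_n$. Constants may depend on $\Omega$ and on the profiles $g$.

Let $(\phi_j)$ be an orthonormal basis of Neumann eigenfunctions, with $-\Delta\phi_j=\lambda_j\phi_j$. Let $\kappa(\alpha)$ be the largest multiplicity of an eigenvalue in $[0,\alpha)$. Let $\mathcal Nv$ be the solution $w$ of $(1-\Delta)w=0$, $\partial_nw=g\cdot v$. For an admissible mode with $s=-\beta$, Green's formula gives
$$(\lambda_j-\beta)\langle x,\phi_j\rangle=(\lambda_j+1)\langle\mathcal Nv,\phi_j\rangle.\tag{14}$$

Donnelly and Fefferman [12] proved that a nonconstant eigenfunction on a closed analytic manifold is negative on a fixed proportion of the manifold. We need this property for modes driven from the boundary. The sign condition $v\ge0$ supplies the missing growth estimate.

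**Lemma 9.** *There are $\eta,C>0$ such that every admissible mode with $s=-\mu^2$, $\mu>0$, satisfies*
$$x\le-e^{-C(1+\mu)}\big(\|x\|_{\mathrm L^2}+|v|\big)$$
*on a set of measure at least $\eta|\Omega|$.*

**Proof.** Lemma 2 covers bounded $\mu$. So let $\mu$ be large, and normalize $\|x\|_{\mathrm L^2}+|v|=1$.

Solve $\Delta_{z,t}U=0$ near $\partial\Omega\times\{0\}$ with the Cauchy data $U=e^{\mu t}$, $\partial_nU=0$ on $\partial\Omega\times\mathbb R$. By the linear Cauchy–Kovalevskaya theorem [16, Section 9.4], the solution exists in a neighbourhood independent of $\mu$ and is bounded there, together with its gradient, by $e^{C\mu}$. By uniqueness, $U=e^{\mu t}f(z)$. Thus $(\Delta+\mu^2)f=0$ in a fixed collar of $\partial\Omega$, with $f=1$ and $\partial_nf=0$ on $\partial\Omega$.

Let $\chi$ be a cutoff function supported in this collar and equal to one near $\partial\Omega$. Green's formula gives
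$$\int_{\partial\Omega}g\cdot v=-\int_\Omega x\,(2\nabla\chi\cdot\nabla f+f\Delta\chi).$$
Since $v\ge0$, the left-hand side is at least $c|v|$. Hence $|v|\le e^{C\mu}\|x\|_{\mathrm L^2(\Omega')}$ for a fixed open set $\Omega'\Subset\Omega$.

By (14), the part of $x$ with $\lambda_j>4\mu^2$ has $\mathrm L^2$ norm at most $C|v|$. The remaining part $x_1$ satisfies the spectral inequality $\|x_1\|_{\mathrm L^2(\Omega)}\le Ce^{C\mu}\|x_1\|_{\mathrm L^2(\Omega')}$; see [10, Theorem 1]. Together these estimates give $1\le e^{C\mu}\|x\|_{\mathrm L^2(\Omega')}$. So there is $z_*\in\Omega'$ with
$$|x(z_*)|\ge e^{-C\mu}.\tag{15}$$
The rest of the proof follows the method of [12] and is given in the Appendix. ∎

**Theorem 10.** *Under the Standing Assumption, there is a constant $C$ with the following property. If $\alpha\ge2$ and*
$$p\ge C\,(\kappa(\alpha)+\log\alpha),$$
*then $p$ independent uniformly distributed points of $\Omega$ satisfy $\alpha(Z)\ge\alpha$ with probability at least $1-e^{-p/C}$. Conversely, every set $Z$ with $\alpha(Z)\ge\alpha$ has at least $\kappa(\alpha)$ points.*

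**Proof.** With fewer than $\kappa(\alpha)$ sensors, some eigenfunction with eigenvalue below $\alpha$ vanishes on $Z$. The converse statement then follows from (5).

The spectrum is real. By (5), it thus suffices to show that every admissible mode with $s=-\beta$, $0<\beta<\alpha$, is negative at some sensor. To each such mode we attach a set $S\subset\{x<0\}$ of measure at least $\eta|\Omega|$, in such a way that these sets have few traces on finite sets.

Suppose first that $\beta$ is an eigenvalue, and take $S=\{x<0\}$. For each such $\beta$, the functions $x$ lie in a linear space of dimension at most $k=\kappa(\alpha)+m$. By Weyl's law, there are at most $C\alpha^d$ such values of $\beta$.

Otherwise $v\ne0$. Let $\Pi$ be the spectral projection for $\lambda_j\le2\alpha$. By (14),
$$x=\mathcal Nv+(1+\beta)\Big[\sum_{\lambda_j\le2\alpha}\frac{\langle\mathcal Nv,\phi_j\rangle}{\lambda_j-\beta}\phi_j+\sum_{i\ge0}\beta^i(-A)^{-i-1}(I-\Pi)\mathcal Nv\Big].$$
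We have $\|f\|\le C\|(I-A)^df\|_{\mathrm L^2}$ by Sobolev embedding. Dropping the terms $i\ge n$, where $n\ge d$, therefore changes $x$ by at most $C\alpha^d2^{-n}|v|$ in $X$.

Lemma 9 gives $x\le-\delta|v|$ on a set of measure at least $\eta|\Omega|$, with $\delta=e^{-C\sqrt\alpha}$. Choose $n\le C\sqrt\alpha$ so that the truncation $x^\sharp$ satisfies $\|x^\sharp-x\|\le\delta|v|/3$, and take
$$S=\{z:\ x^\sharp(z)+\delta|v|/2<0\}.$$
This set lies between $\{x\le-\delta|v|\}$ and $\{x<0\}$. Recall that $|v|=\sum_jv_j$. After multiplication by $\prod_{\lambda_j\le2\alpha}(\lambda_j-\beta)^2$, the condition $z\in S$ states that a polynomial in $(\beta,v)$ of degree at most $C\alpha^d$ is negative.

By Warren's bound, in the form given in [23], $J$ real polynomials of degree at most $\ell$ in $k\le J$ variables have at most $(C\ell J/k)^k$ sign patterns. The number of traces of the sets $S$ on any $2p$ points is therefore at most
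$$F=C\alpha^d(Cp/k)^k+(C\alpha^dp)^{m+1}.$$

We now use the Vapnik–Chervonenkis net inequality [7], which applies to Borel-parametrized families such as this one. For $p\ge8/\eta$, the probability that the sample misses some set $S$ is at most $2F\,2^{-\eta p/2}$. This is at most $e^{-p/C}$ once $p\ge C(k+\log\alpha)$ with $C$ large enough. ∎

The logarithmic term cannot be removed.

**Corollary 11.** *On the unit disc, the least number of sensors for which $\alpha(Z)\ge\alpha$ lies between $c\log\alpha$ and $C\log\alpha$ for all large $\alpha$.*

**Proof.** The Neumann eigenvalues of the disc have multiplicity at most two [14], so Theorem 10 gives the upper bound.

The radial eigenfunctions are $J_0(\mu_k|z|)$, where $\mu_k$ is the $k$-th positive zero of $J_1$. By [25, Chapter XV], $\mu_k\in(k\pi,k\pi+\pi/4)$, and the $k$-th positive zero of $J_0$ lies in $(k\pi-\pi/4,k\pi-\pi/8)$. Hence $J_0(t)>0$ whenever $t\ge0$ and $t\in2\pi\mathbb Z+[-\pi/8,3\pi/4]$.

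Given $p$ sensors, Dirichlet's theorem yields $1\le k\le16^p$ with $\|k|z_i|/2\|_{\mathbb T}\le1/16$ for all $i$. Then $\mu_k|z_i|\in2\pi\mathbb Z+[-\pi/8,3\pi/8]$, so the $k$-th radial eigenfunction is positive on $Z$. By (5), $\alpha(Z)\le\pi^2(16^p+1)^2$. ∎

## 6. Conclusion

The slow convergence of positive Luenberger observers for diffusion systems is largely due to their structure. For the rod with a sensor at the insulated end, the optimal margin over all positive observers and all additional sensor locations was found in closed form. Its growth by a factor $16$ per sensor persists asymptotically for smooth one-dimensional systems with Robin conditions and an input at one end. For the Neumann heat equation on analytic domains, any estimator needs $\kappa(\alpha)$ sensors, and positivity costs at most a constant factor and an additive logarithm.

Two questions remain open here. The logarithmic lower bound was proved only in dimension one and on the disc, and we do not know whether it holds on every domain. Also, the construction gives no useful bound on the length of the transient.

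## Appendix

### A. Proof of Lemma 9: additional details

The following one-variable statement is a variant of [12, Proposition 5.1].

**Lemma 12.** *For all $\varepsilon,\Lambda>0$ there is $K\ge1$ with the following property. Let $n\ge\max(1,\Lambda)$. Let $f$ be holomorphic near the disc $|t|\le20$, with $|f|\le e^n$ on that disc and $\max_{[-1,1]}|f|\ge e^{-n}$. Then, for all $\tau\in[-1,1]$ outside a set of measure at most $\varepsilon$,*
$$|f(\tau)|\ge e^{-Kn},\qquad |f(\tau+t)|\le K|f(\tau)|\quad\text{for all complex }|t|\le\Lambda/n.$$

**Proof.** By Jensen's formula, $f$ has at most $2n$ zeros $t_k$ in $|t|\le4$. Write $f=F\prod_k(t-t_k)$. The maximum principle gives $|F|\le e^n$, and $|F|\ge e^{-Cn}$ at some point of $[-1,1]$. By Harnack's inequality, $\log|F|$ and its gradient are $O(n)$ on $|t|\le2$. Since $\log|1+w|\le\operatorname{Re}w+|w|^2$,
$$\log\Big|\frac{f(\tau+t)}{f(\tau)}\Big|\le Cn|t|+|t|\,\Big|\sum_k\frac1{\tau-t_k}\Big|+|t|^2\sum_k\frac1{|\tau-t_k|^2}.$$
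Each of the following bounds holds outside a set of measure $\varepsilon/3$.

- The first sum has modulus at most $C_\varepsilon n$. Indeed, by the Boole–Kolmogorov weak-type inequality, its modulus exceeds $\lambda$ on a subset of $\mathbb R$ of measure at most $Cn/\lambda$.
- The second sum is at most $C_\varepsilon n^2$. After removing intervals of length $\varepsilon/(12n)$ centred at the points $\operatorname{Re}t_k$, its integral is at most $Cn^2/\varepsilon$, and Chebyshev's inequality applies.
- We have $\sum_k\big|\log|\tau-t_k|\big|\le C_\varepsilon n$, because the integral of this sum over $[-1,1]$ is $O(n)$.

These three bounds give both conclusions. ∎

We return to Lemma 9. The function $e^{\mu t}x(z)$ is harmonic on $\Omega\times(-1,1)$, with $\mathrm L^2$ norm at most $Ce^\mu$. Hence there is a fixed $r>0$ such that $x$ extends holomorphically to the complex ball of radius $30r$ about $z_*$, with $|x|\le e^{C\mu}$. Let $V\Subset\Omega$ be the real ball of radius $r$ about $z_*$.

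By (15), Lemma 12 applies with $n=C\mu$ on every line through $z_*$, after rescaling by $r$. Integration in polar coordinates gives a set $V_1\subset V$ with $|V_1|\ge\frac9{10}|V|$ on which $|x|\ge e^{-C\mu}$.

Fix a constant $\Lambda$, to be chosen below, and a unit vector $\omega$. Apply Lemma 12 on every line parallel to $\omega$ that meets $V_1$. For a constant $K$, it gives
$$|x(z+t\omega)|\le K|x(z)|\quad\text{for all complex }|t|\le\Lambda/\mu,\tag{16}$$
for all $z\in V_1$ outside a set of measure $|V|/10$. By Fubini's theorem, there is $V_2\subset V_1$ with $|V_2|\ge|V|/2$ such that, for each $z\in V_2$, (16) holds for at least half of the directions $\omega$.

Fix $z\in V_2$ and write $x(z+\xi)=\sum_kP_k(\xi)$, with $P_k$ homogeneous of degree $k$. By Cauchy's estimates, $|P_k|\le K|x(z)|(\mu/\Lambda)^k$ on half of the unit ball. By the Remez inequality [9], a polynomial of degree $k$ that is bounded by one on half of the unit ball is bounded by $C_d^k$ on the whole ball. Therefore
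$$|x|\le2K|x(z)|\quad\text{on the ball of radius }\Lambda/(2C_d\mu)\text{ about }z.\tag{17}$$

Since $(\Delta+\mu^2)x=0$, the mean of $x$ over the sphere of radius $t/\mu$ about $z$ is $\mathcal J(t)x(z)$. Here $\mathcal J(t)$ is the mean of $\cos(t\omega_1)$ over the unit sphere, which is a normalized Bessel function. Fix $t_d>0$ with $\mathcal J(t_d)<0$, and take $\Lambda=2C_d(t_d+2)$.

Either $z$ or some point of the sphere of radius $t_d/\mu$ is then a point $z'$ with $x(z')\le-|\mathcal J(t_d)|\,|x(z)|$. By (17) and interior gradient estimates, $|\nabla x|\le CK\mu|x(z)|$ within distance $1/\mu$ of $z'$. Hence
$$x\le-c|x(z)|\le-e^{-C\mu}$$
on a ball of radius $c/\mu$ about $z'$.

Thus, for every $z\in V_2$, the set $\{x\le-e^{-C\mu}\}$ fills a fixed proportion of the ball of radius $(t_d+1)/\mu$ about $z$. Integrating over $z\in V_2$ shows that this set has measure at least $c|V_2|$. This proves Lemma 9. ∎
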